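\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assA}{Assumption (A)}
\newtheorem*{assB}{Assumption (B)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\TV}{\mathrm{TV}}
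\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Viscosity Solutions of a Class of Second Order Hamilton--Jacobi--Bellman Equations in the Wasserstein Space with Irregular Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove comparison for bounded semicontinuous viscosity solutions of the Hamilton--Jacobi--Bellman equation of mean field control, with bounded coefficients, a compact control set and uncontrolled common noise. Suppose that the common noise is additive and that the idiosyncratic volatility, which may be controlled, is uniformly elliptic, Lipschitz in the state and independent of the measure. Then comparison holds in the Crandall--Lions sense for drifts and running rewards that are continuous only almost everywhere. The drift needs no modulus of continuity in the state. In the measure it needs a total variation modulus $\omega$ such that $\omega(\sqrt{\cdot})^2$ is concave and $\int_0^1 r\,\omega(r)^{-2}dr=\infty$, and we show that this integral condition is sharp. For continuous coefficients and the stronger supersolutions of Cheung, Tai and Qiu, we also treat degenerate dynamics that are Lipschitz in the state and satisfy the same integral condition in the Wasserstein distance. This contains their comparison theorem.
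\end{abstract}

\section{Introduction}

This paper studies the well-posedness of second order Hamilton--Jacobi--Bellman (HJB) equations on the space of probability measures when the drift is not Lipschitz, and possibly not continuous. The equation is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\partial_tu(t,\mu)+\int_{\R^d}\sup_{a\in A}\Big\{f+b\cdot\partial_\mu u(t,\mu)(x)
+\tfrac12\big(\sigma\sigma^\top+\sigma^0\sigma^{0;\top}\big):\partial_x\partial_\mu u(t,\mu)(x)\Big\}\mu(dx)\\
&\quad+\frac12\iint\big[\sigma^0(t,x,\mu)\sigma^{0;\top}(t,y,\mu)\big]:\partial^2_\mu u(t,\mu)(x,y)\,\mu(dx)\mu(dy)=0,\\
&u(T,\mu)=G(\mu):=\int_{\R^d}g(x,\mu)\,\mu(dx),
\end{aligned}\right.
\end{equation}
for $t\in[0,T)$ and $\mu\in\cP_2(\R^d)$. Here $f,b,\sigma$ are evaluated at $(t,x,\mu,a)$, $\sigma^{0;\top}$ is the transpose of $\sigma^0$, $M:N=\operatorname{tr}(MN^\top)$, and $\partial_\mu$ is the $L$-derivative. The associated control problem is to maximize
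\[
\E\Big[\int_t^Tf(r,X_r,\mu_r,\alpha_r)\,dr+g(X_T,\mu_T)\Big]
\]
subject to
\begin{equation}\label{SDE}
dX_r=b(r,X_r,\mu_r,\alpha_r)\,dr+\sigma(r,X_r,\mu_r,\alpha_r)\,dW_r+\sigma^0(r,X_r,\mu_r)\,dW^0_r,
\end{equation}
where $\mu_r$ is the conditional law of $X_r$ given the common information.

Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} approached uniqueness for $\sigma^0=0$ by comparing solutions with smooth particle approximations of the value function. Cheung, Tai and Qiu \cite{CTQ} developed this method for $\sigma=\sigma(t,x,a)$ and $\sigma^0=\sigma^0(t)$. Their comparison theorem is our starting point. It concerns continuous sub- and supersolutions, and it assumes bounded coefficients that are Lipschitz in $x$, $\cW_1$-Lipschitz in $\mu$ and H\"older in $t$, with $\sigma$ of class $C^{1,2}$. It also strengthens the notion of supersolution, by testing with functions of the joint law of the state and the control. Bayraktar, Cheung, Ekren, Qiu, Tai and Zhang \cite{BCEQTZ} kept this notion and allowed state-dependent common noise and unbounded dynamics.

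Other comparison results rest on doubling of variables or on finite-dimensional approximation. See Bayraktar, Ekren and Zhang \cite{BEZ}, Daudin, Jackson and Seeger \cite{DJS}, Bertucci and Lions \cite{BL}, and Bayraktar, Ekren, He and Zhang \cite{BEHZ1,BEHZ2}. The last paper allows state- and law-dependent common noise in dimension one. Zhou, Touzi and Zhang \cite{ZTZ} treat general Lipschitz coefficients by using test functions with a singular component on a space of processes. These works cover features that we do not, such as nonconvex Hamiltonians, unbounded data and controlled common noise. To our knowledge, when applied to \eqref{HJB}, they all need Lipschitz-type dependence of the drift on the state, and on the measure in a transport or negative Sobolev metric. This excludes rank-based drifts, bounded-confidence interactions, and drifts that switch across a hypersurface.

Our results are as follows. Throughout, the coefficients are bounded, $A$ is compact, $g,\sigma,\sigma^0$ are continuous, and $\sigma,\sigma^0$ are Lipschitz in $x$. We write $\varrho$ for a concave modulus with
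\begin{equation}\label{Osg}
\int_0^1\frac{dr}{\varrho(r)}=\infty .
\end{equation}
\begin{enumerate}[(1).]
\item Let $\sigma=\sigma(t,x,a)$ be uniformly elliptic and $\sigma^0=\sigma^0(t)$. Let $b,f$ be continuous in $a$ and almost everywhere continuous in the sense of (A2) below, and suppose that
\[
|b(t,x,\mu,a)-b(t,x,\mu',a)|^2\le\varrho\big(\|\mu-\mu'\|_{\TV}^2\big).
\]
Then comparison holds for bounded semicontinuous Crandall--Lions sub- and supersolutions (Theorem \ref{comp}(1)). The Hamiltonian may be discontinuous, and is interpreted through its semicontinuous envelopes as in Ishii \cite{Ish}. No strengthened supersolution is needed.
\item Let all coefficients be continuous, and use the supersolutions of \cite{CTQ}. Then comparison for semicontinuous functions holds without ellipticity if $b,\sigma,\sigma^0$ are Lipschitz in $x$ and satisfy the above bound with $\cW_2$ in place of total variation. There is also a total variation version, in which the irregular part of the drift lies in the range of $\sigma$ (Theorem \ref{comp}(2)). This contains the theorem of \cite{CTQ}.
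\item In (1), condition \eqref{Osg} is sharp. For every concave modulus that violates it, there is an equation with $d=1$, $\sigma=1$ and continuous coefficients for which comparison fails and no bounded continuous solution exists (Theorem \ref{sharp}). Thus the total variation modulus $r(\log\frac1r)^p$ guarantees comparison exactly when $p\le\frac12$.
\end{enumerate}
In (1) and (2) the unique solution is the value function of the relaxed control problem in weak formulation.

The gradient estimates behind the particle method are not available under these assumptions. We show instead that the value function is the infimum of smooth cylindrical supersolutions. This adapts the convex duality of Fleming and Vermes \cite{FV}, with the help of the superposition principles of Lacker, Shkolnikov and Zhang \cite{LSZ}. It follows that subsolutions lie below the value function. Applied to problems in which each particle carries a frozen control, the same duality yields superoptimality for supersolutions. Optimality principles of this kind are classical in finite dimensions; see \cite{Sw}. In the elliptic case we replace frozen controls by feedbacks, using the mimicking idea of Krylov and Gy\"ongy \cite{Gy}. The use of Girsanov's theorem and Pinsker's inequality for drifts that are Lipschitz in total variation is known; see Lacker \cite{La} and, for common noise, Hammersley, \v{S}i\v{s}ka and Szpruch \cite{HSS}. Conditions of the type \eqref{Osg} appear as uniqueness criteria for nonlinear Fokker--Planck equations in Manita, Romanov and Shaposhnikov \cite{MRS}.

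Section 2 gives the setting and the assumptions, and Section 3 studies the state equation. Section 4 contains a variational principle. Section 5 proves the duality theorem and the dynamic programming principle. Existence, comparison and sharpness are proved in Section 6.

\section{Preliminary}

\subsection{Probabilistic Setting and Notations}

The space $\cP_2=\cP_2(\R^d)$ always carries the topology of $\cW_2$. We write $\langle h,\mu\rangle=\int h\,d\mu$, $M_2(\mu)=\langle|x|^2,\mu\rangle$ and $\|\mu-\mu'\|_{\TV}=\sup_{|h|\le1}\langle h,\mu-\mu'\rangle$. The upper and lower semicontinuous envelopes of $w$ are $w^*$ and $w_*$, and $\mathsf S_N$ is the set of probability vectors in $\R^N$. A \emph{concave modulus} is a continuous, concave, nondecreasing function $\varrho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Under \eqref{Osg}, Osgood's lemma states that a bounded measurable $e\ge0$ with $e(r)\le C\int_t^r\varrho(e(u))\,du$ vanishes identically.

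A \emph{basis} on $[t,s]$ is a probability space with complete filtrations $\mathbb G\subset\mathbb F$ and processes $W^0\in\R^d$, $W\in\R^{d_1}$ such that:
\begin{enumerate}[(i)]
\item $W^0$ is a $\mathbb G$-Brownian motion;
\item $W$ is $\mathbb F$-adapted and is a Brownian motion for $(\cF_r\vee\cG_s)_{r\in[t,s]}$;
\item $\cF_r$ and $\cG_s$ are conditionally independent given $\cG_r$, for every $r$.
\end{enumerate}
Then $(W,W^0)$ is an $\mathbb F$-Brownian motion. A basis can be restricted to a subinterval, and independent Brownian components can be added to $W$.

Let $\vartheta$ be bounded and $\mathbb F$-progressive, and let $Z$ be the stochastic exponential of $\int_t^\cdot\vartheta\cdot dW$. By (ii), $Z$ is a martingale for $(\cF_r\vee\cG_s)$. Hence $Z_s\Prob$ agrees with $\Prob$ on $\cF_t\vee\cG_s$, and the conditional expectation of an $\cF_r$-measurable $\zeta$ given $\cG_s$ becomes $\E[Z_r\zeta\,|\,\cG_r]$. Thus $Z_s\Prob$ and $W-\int_t^\cdot\vartheta\,dr$ form a basis again. We call it a \emph{Girsanov transform} of the first.

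\subsection{Assumptions and the Control Problem}

The control set $A$ is a compact subset of a Euclidean space. We write the drift as
\[
b=\beta+\sigma\theta,\qquad \beta\in\R^d,\quad\sigma\in\R^{d\times d_1},\quad\theta\in\R^{d_1}.
\]
The functions $\beta,\sigma,\theta,f$ depend on $(t,x,\mu,a)$, and $\sigma^0\in\R^{d\times d}$ depends on $(t,x,\mu)$.

\begin{assA}
The functions $\beta,\sigma,\sigma^0,\theta,f,g$ are Borel and bounded by $K$. The functions $\beta,\sigma,\sigma^0,g$ are continuous, $\beta,\sigma,\sigma^0$ are $K$-Lipschitz in $x$, and $\theta,f$ are continuous in $a$. At least one of the following holds.
\begin{enumerate}
\item[(A1)] $\theta$ and $f$ are continuous.
\item[(A2)] $\sigma\sigma^\top\ge K^{-1}I_d$ and $\sigma^0=\sigma^0(t)$. For almost every $t$ and every absolutely continuous $\mu$, there is a Lebesgue null set such that $(\theta,f)$ is jointly continuous at $(t,x,\mu,a)$ for all $x$ outside this set and all $a\in A$.
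\end{enumerate}
\end{assA}

\begin{assB}
There is a concave modulus $\varrho$ satisfying \eqref{Osg} for which one of the following holds for all $t,x,\mu,\mu',a$.
\begin{enumerate}
\item[(B1)] $\theta=0$, and $|(\beta,\sigma,\sigma^0)(t,x,\mu,a)-(\beta,\sigma,\sigma^0)(t,x,\mu',a)|^2\le\varrho(\cW_2(\mu,\mu')^2)$.
\item[(B2)] $\beta,\sigma,\sigma^0$ do not depend on $\mu$, and $|\theta(t,x,\mu,a)-\theta(t,x,\mu',a)|^2\le\varrho(\|\mu-\mu'\|_{\TV}^2)$.
\end{enumerate}
\end{assB}

\begin{remark}
The assumptions of \cite{CTQ} imply (A1) and (B1) with $\varrho(r)=Cr$.

If $\sigma(t,x,a)$ is uniformly elliptic, we may take $\beta=0$ and $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}b$. The conditions on $\theta$ in (A2) and (B2) then follow from the same conditions on $b$. They hold, with $\varrho(r)=Cr$, for
\[
b(t,x,\mu,a)=B\big(t,x,(k*\mu)(x),a\big)+b_0(x),
\]
where $k$ and $b_0$ are bounded, Borel and almost everywhere continuous, and $B$ is bounded, continuous and uniformly Lipschitz in its third variable. Examples are $k(z)=-z\mathbf 1_{\{|z|\le1\}}$, $k(z)=z/|z|$ and, for rank-based models on the line, $k=\mathbf 1_{[0,\infty)}$.
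\end{remark}

\noindent\textbf{Relaxation.} Given $p\in\mathsf S_N$ and controls $a_1,\dots,a_N$, define their mixture by
\begin{equation}\label{mix}
(\beta,f)=\sum_jp_j(\beta,f)(a_j),\qquad
\sigma=\big(\sqrt{p_j}\,\sigma(a_j)\big)_{j\le N},\qquad
\theta=\big(\sqrt{p_j}\,\theta(a_j)\big)_{j\le N},
\end{equation}
where $\sigma$ is a block row and $\theta$ a block column. Then $(b,\sigma\sigma^\top,f)=\sum_jp_j(b,\sigma\sigma^\top,f)(a_j)$. The \emph{relaxed problem} has these coefficients and the control set $\Gamma=\mathsf S_N\times A^N$, with $N=d^2+d+2$. It inherits each of the above assumptions and has the same equation \eqref{HJB}.

\medskip
\noindent\textbf{Labels.} We let each particle carry a label $\ell$, constant in time, in a compact subset $L$ of a Euclidean space. Put $\cP_2^L=\cP_2(\R^d\times L)$. For $\nu\in\cP_2^L$, the letter $\mu$ denotes its first marginal. In a \emph{labelled problem}, $\beta,\sigma,\theta,f$ may also depend on $\ell$, and the assumptions are read with $(\ell,a)$ in place of $a$. We also allow a bounded continuous function of $(t,\nu)$ to be added to $f$. The original setting is the case where $L$ is a point.

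A problem is \emph{convex} if the sets $\{(b,\sigma\sigma^\top,f)(t,x,\mu,\ell,a):a\in A\}$ are convex. The relaxed problem is convex by Carath\'eodory's theorem. For a compact set $L$ of controls, the \emph{frozen problem with labels in $L$} is obtained by putting the label in the place of the control. Its control set is a point, so it is convex too.

\medskip
An \emph{admissible process} on $[t,s]$ consists of a basis, an $\cF_t$-measurable label $\ell$, an $\mathbb F$-progressive control $\alpha$, and a continuous $\mathbb F$-adapted solution $X$ of \eqref{SDE} with $X_t\in L^2$ and $\mu_r=\cL(X_r\,|\,\cG_s)$. The flow $\nu_r=\cL(X_r,\ell\,|\,\cG_s)$ is $\mathbb G$-adapted and has continuous paths in $\cP_2^L$. Since the coefficients are bounded,
\begin{equation}\label{short}
\E\,\cW_2(\nu_r,\nu_t)^2\le\E|X_r-X_t|^2\le C(r-t).
\end{equation}
The process \emph{starts from} $\nu$ if $\nu_t=\nu$ almost surely. Write $f_r$ for the running reward along the process. For bounded Borel $U$ on $\cP_2^L$ and $t<s$, set
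\[
\cV_{t,s}U(\nu)=\sup\E\Big[\int_t^sf_r\,dr+U(\nu_s)\Big],
\]
where the supremum is over the admissible processes starting from $\nu$, and $\sup\emptyset=-\infty$. The \emph{value function} is $V(t,\cdot)=\cV_{t,T}G$ for the relaxed problem, with $V(T,\cdot)=G$.

\subsection{Test Functions and the It\^o Formula}\label{tests}

A \emph{test function} has the form
\[
\varphi(t,\nu)=F\big(t,\langle\phi_1,\nu\rangle,\dots,\langle\phi_n,\nu\rangle\big),
\]
where $F$ is $C^2$ and the $\phi_i$ are $C^2$ on the ambient Euclidean space, with bounded second derivatives. It is \emph{truncated} if it depends only on $t$ when $M_2(\mu)$ is large. Put $\phi=\sum_i\partial_iF\,\phi_i$. For a law $\pi$ of $(x,\ell,a)$ with marginal $\nu$, define
\begin{equation}\label{gen}
\begin{aligned}
\bL\varphi(t,\pi)={}&\partial_tF+\int\Big[f+b\cdot\nabla_x\phi+\tfrac12(\sigma\sigma^\top+\sigma^0\sigma^{0;\top}):\nabla_x^2\phi\Big]d\pi\\
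&+\frac12\sum_{i,j}\partial_{ij}F\,\langle\sigma^{0;\top}\nabla_x\phi_i,\nu\rangle\cdot\langle\sigma^{0;\top}\nabla_x\phi_j,\nu\rangle,
\end{aligned}
\end{equation}
and let $\bH\varphi(t,\nu)$ be the supremum of $\bL\varphi(t,\pi)$ over all such $\pi$. By measurable selection, $\bH\varphi$ is the left-hand side of \eqref{HJB} when there are no labels.

Along an admissible process, let $\pi_r=\cL(X_r,\ell,\alpha_r\,|\,\cG_r)$. Apply It\^o's formula to $\phi_i(X_r,\ell)$, condition on $\cG_s$, and apply It\^o's formula to $F$. This shows that
\begin{equation}\label{ito}
\varphi(r,\nu_r)+\int_t^r\big(\E[f_u\,|\,\cG_u]-\bL\varphi(u,\pi_u)\big)du\quad\text{is a $\mathbb G$-local martingale.}
\end{equation}
If $\varphi$ is truncated, then $\varphi$ and $\bL\varphi$ are bounded and this is a martingale.

\begin{lemma}\label{contact}
Let $\varphi,\psi$ be truncated test functions such that $\varphi-\psi$ has a minimum at $(t,\nu)$, with $t<T$. Then $\bH\varphi(t,\nu)\ge\bH\psi(t,\nu)$.
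\end{lemma}
\begin{proof}
Let $\pi$ have marginal $\nu$, and let $(\xi,\ell,\alpha)\sim\pi$ be independent of $(W,W^0)$. Put $X_r=\xi+(r-t)b+\sigma(W_r-W_t)+\sigma^0(W^0_r-W^0_t)$, with the coefficients evaluated at $(t,\xi,\mu,\ell,\alpha)$, and $\nu_r=\cL(X_r,\ell\,|\,W^0)$. By the computation leading to \eqref{ito}, the right derivative of $\E(\varphi-\psi)(r,\nu_r)$ at $t$ is $\bL\varphi(t,\pi)-\bL\psi(t,\pi)$. This derivative is nonnegative.
\end{proof}

\section{Basic Properties}

The results of Sections 3--5 apply to labelled problems. We omit the label from the arguments of the coefficients when it plays no role.

\begin{lemma}\label{ac}
On a basis, let $dX_r=B_rdr+\Sigma_rdW_r+\sigma^0(r)dW^0_r$, where $B,\Sigma$ are bounded and progressive and $\Sigma\Sigma^\top\ge K^{-1}I_d$. Then almost surely $\cL(X_r\,|\,\cG_s)$ is absolutely continuous for almost every $r$. Consequently, under Assumption (A), along every admissible process $(r,X_r,\mu_r,\alpha_r)$ is a continuity point of $(\theta,f)$ for almost every $(r,\omega)$.
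\end{lemma}
\begin{proof}
Let $Y=X-\int_t^\cdot\sigma^0dW^0$. Conditioning on a nonnull event of $\cG_s$ leaves $W$ a Brownian motion. Krylov's estimate \cite[Section 2.3]{Kr} therefore gives
\begin{equation}\label{kry}
\E\Big[\int_t^s|h(r,Y_r)|\,dr\,\Big|\,\cG_s\Big]\le C\|h\|_{L^{d+1}}
\end{equation}
almost surely. By separability this holds simultaneously for all $h\in C_c$, which proves the first assertion. Under (A2) the second follows by conditioning on $\cG_s$, and under (A1) it is trivial.
\end{proof}

A \emph{step control} is an adapted control that takes finitely many values and is constant on each interval $[r_j,r_{j+1})$ of a deterministic partition.

\begin{prop}\label{state}
Suppose that Assumptions (A) and (B) hold.
\begin{enumerate}[(1).]
\item Given a basis, an initial state $\xi\in L^2(\cF_t)$, a label and a control, there is an admissible process with these data on a Girsanov transform of the basis.
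\item If the control set is a point, the law of $(X,\ell,(\nu_r))$ is the same for all admissible processes on $[t,s]$ starting from a given $\nu$.
\item The reward $\E[\int_t^Tf_r\,dr+G(\mu_T)]$ of an admissible process is a limit of rewards of admissible processes with step controls and the same starting point.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\mathsf d$ be $\cW_2$ under (B1) and the total variation distance under (B2).

\smallskip\noindent\textbf{Step 1. An estimate.} Fix the data in (1). For a $\mathbb G$-progressive $\cP_2$-valued process $\eta$, let $Y^\eta$ solve the Lipschitz equation
\[
dY_r=\beta(r,Y_r,\eta_r,\alpha_r)dr+\sigma(r,Y_r,\eta_r,\alpha_r)dW_r+\sigma^0(r,Y_r,\eta_r)dW_r^0,\qquad Y_t=\xi.
\]
Let $Z^\eta$ be the stochastic exponential of $\int_t^\cdot\theta(r,Y^\eta_r,\eta_r,\alpha_r)\cdot dW_r$, and let $\Phi(\eta)_r$ be the conditional law of $Y_r^\eta$ given $\cG_s$ under $Z^\eta_s\Prob$. A fixed point of $\Phi$ gives an admissible process on a Girsanov transform. Conversely, every admissible process arises in this way, starting from the Girsanov transform that removes its drift $\sigma\theta$.

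Put $c=(\beta,\sigma,\sigma^0,\theta)$ and
\[
D_r(\eta,\eta')=\E|Y^\eta_r-Y^{\eta'}_r|^2+\E\Big[\big(\E[\,|Z^\eta_r-Z^{\eta'}_r|\,|\,\cG_s]\big)^2\Big].
\]
We claim that
\begin{equation}\label{key}
\begin{aligned}
\E\,\mathsf d(\Phi(\eta)_r,\Phi(\eta')_r)^2\le D_r(\eta,\eta')
&\le C\int_t^r\E\big[Z^\eta_s\,|c(u,Y_u^\eta,\eta_u,\alpha_u)-c(u,Y^\eta_u,\eta'_u,\alpha_u)|^2\big]du\\
&\le C\int_t^r\varrho\big(\E\,\mathsf d(\eta_u,\eta'_u)^2\big)du,
\end{aligned}
\end{equation}
where $C$ does not depend on $\alpha$. Under (B1) we have $Z^\eta=Z^{\eta'}=1$. The first inequality follows by coupling, and the second from Gronwall's lemma. Under (B2) we have $Y^\eta=Y^{\eta'}$, so the first inequality is immediate. The second follows from Pinsker's inequality applied conditionally on $\cG_s$, since by Girsanov's theorem $2\E[Z_r^\eta\log(Z^\eta_r/Z^{\eta'}_r)]$ equals the first integral in \eqref{key}. The last inequality uses (B), the identity $\E[Z^\eta_s\,|\,\cG_s]=1$ and Jensen's inequality.

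\smallskip\noindent\textbf{Step 2. Proof of (1) and (2).} Let $\eta^0\equiv\cL(\xi\,|\,\cG_s)$ and $\eta^{n+1}=\Phi(\eta^n)$. The functions $e_n(r)=\sup_{m\ge n}\E\,\mathsf d(\eta^m_r,\eta^n_r)^2$ are uniformly bounded, and $e_{n+1}(r)\le C\int_t^r\varrho(e_n)$. Osgood's lemma, applied to $\limsup e_n$, gives $e_n\to0$. Hence $\eta^n$ converges in $L^2(dr\otimes d\Prob;\mathsf d)$. The limit has finite second moments by Fatou's lemma. By \eqref{key} it has a version that is a fixed point of $\Phi$, and the fixed point is unique. This proves (1).

In the situation of (2), pass to the Girsanov transform that removes $\sigma\theta$. There $(\xi,\ell)$, $W$ and $\cG_s$ are independent. By induction, $\eta^n$ is a function of $W^0$, and $(Y^{\eta^n},Z^{\eta^n})$ is a function of $(\xi,\ell,W,W^0)$, where these functions depend only on $\nu$. Passing to the limit with \eqref{key} proves (2).

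\smallskip\noindent\textbf{Step 3. Proof of (3).} Here $s=T$. Write the given process as $X=Y^\mu$, $Z=Z^\mu$, $\Phi(\mu)=\mu$. Choose step controls $\alpha^n\to\alpha$ in $dr\otimes d\Prob$-measure. Let $\Phi^n$ and $D^n$ correspond to $\alpha^n$, let $\mu^n$ be the fixed point of $\Phi^n$, and put $\tilde\mu^n=\Phi^n(\mu)$. Denote by $(Y^n,Z^n)$ and $(\tilde Y^n,\tilde Z^n)$ the processes with control $\alpha^n$ and parameters $\mu^n$ and $\mu$, respectively.

Stability of Lipschitz equations gives $\E\sup_r|\tilde Y^n_r-X_r|^2\to0$. By Lemma \ref{ac}, $\theta(r,\tilde Y^n_r,\mu_r,\alpha^n_r)\to\theta(r,X_r,\mu_r,\alpha_r)$ in measure, so $\tilde Z^n_s\to Z_s$ in every $L^p$, $p<\infty$. The variables $\tilde Z^n_s|\tilde Y^n_r-\xi|^2$ are bounded in $L^2$, and $\tilde Z^n_s|\xi|^2$ converges in $L^1$ by Scheff\'e's lemma. Thus $\tilde Z^n_sh(\tilde Y^n_r)\to Z_sh(X_r)$ in $L^1$ for every continuous $h$ of quadratic growth. Conditioning on $\cG_s$ gives
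\begin{equation}\label{conv}
\cW_2(\tilde\mu^n_r,\mu_r)\to0\quad\text{in probability, for every }r.
\end{equation}
Insert $c(u,\tilde Y^n_u,\tilde\mu^n_u,\alpha^n_u)$ in the first integral in \eqref{key}. For $e_n(r)=D^n_r(\mu,\mu^n)$ we obtain
\[
e_n(r)\le C\int_t^s\E\big[\tilde Z^n_s|c(u,\tilde Y^n_u,\mu_u,\alpha^n_u)-c(u,\tilde Y^n_u,\tilde\mu^n_u,\alpha^n_u)|^2\big]du+C\int_t^r\varrho(e_n(u))\,du,
\]
because $\E\,\mathsf d(\tilde\mu^n_u,\mu^n_u)^2\le e_n(u)$. The first term tends to zero by \eqref{conv} and Lemma \ref{ac}. Osgood's lemma gives $e_n\to0$. Therefore $Y^n_r\to X_r$ in $L^2$ and $Z^n_s\to Z_s$ in $L^1$, and \eqref{conv} holds for $\mu^n$ by the same proof. The rewards converge by Lemma \ref{ac} and the continuity of $G$.
\end{proof}

\section{Smooth Variational Principle}

Fix a smooth function $\chi$ with $0\le\chi(x)\le|x|^2$ that vanishes for $|x|\le1$ and equals $|x|^2$ for $|x|\ge2$. Put $\chi_R(x)=R^2\chi(x/R)$. Then
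\begin{equation}\label{chi}
|\nabla\chi_R(x)|\le C|x|\mathbf 1_{\{|x|\ge R\}},\qquad|\nabla^2\chi_R(x)|\le C\mathbf 1_{\{|x|\ge R\}},
\end{equation}
and $\langle\chi_R,\mu\rangle\to0$ as $R\to\infty$ for every $\mu\in\cP_2$. Recall that a subset of $\cP_2^L$ with uniformly integrable second moments is relatively compact.

The following lemma produces maxima by a perturbation that is linear in the measure. It is in the spirit of the principle of Deville, Godefroy and Zizler \cite{DGZ}. See \cite{BL} for a related result on Wasserstein spaces.

\begin{lemma}\label{var}
Let $w:[0,s]\times\cP_2^L\to\R$ be upper semicontinuous and bounded above, and let $\delta>0$. There are numbers $R_j>0$ such that $w-\delta\langle\chi_\infty,\mu\rangle$ attains its maximum, where $\chi_\infty=\sum_{j\ge1}2^{-j}\chi_{R_j}$.
\end{lemma}
\begin{proof}
Put $w_0=w$. Given $w_{j-1}$, let $S_{j-1}=\sup w_{j-1}$. Choose $z_j=(r_j,\nu_j)$ with $w_{j-1}(z_j)>S_{j-1}-\delta4^{-j}$, and then $R_j$ with $\langle\chi_{R_j},\mu_j\rangle\le2^{-j}$. Set $w_j=w_{j-1}-\delta2^{-j}\langle\chi_{R_j},\mu\rangle$. Then $S_j\ge S_{j-1}-2\delta4^{-j}$, so for $n\ge j$,
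\[
S_{j-1}-3\delta4^{-j}\le w_n(z_{n+1})\le S_{j-1}-\delta2^{-j}\langle\chi_{R_j},\mu_{n+1}\rangle .
\]
Thus $\langle\chi_{R_j},\mu_{n+1}\rangle\le3\cdot2^{-j}$ for $n\ge j$, and a subsequence of $(z_n)$ converges to some $z$. Since $w_j\ge w_n$ for $n\ge j$, upper semicontinuity gives $w_j(z)\ge\lim_nS_n\ge\sup(w-\delta\langle\chi_\infty,\mu\rangle)$. Now let $j\to\infty$.
\end{proof}

We also need a coercive function that can be approximated by test functions.

\begin{lemma}\label{gauge}
Let $\mu_0\in\cP_2$. There are smooth functions $1\le\psi_n\uparrow\psi$ on $\R^d$, each $\psi_n$ having bounded second derivatives, such that $\Psi_n(\mu)=\langle\psi_n,\mu\rangle$ and $\Psi(\mu)=\langle\psi,\mu\rangle$ satisfy the following.
\begin{enumerate}[(1).]
\item $|\nabla\psi_n|+|\nabla^2\psi_n|\le C\psi_n$, with $C$ independent of $n$.
\item $\Psi(\mu_0)<\infty$, and $\Psi$ has compact sublevel sets in $\cP_2$.
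\item Let $h$ be bounded and upper semicontinuous on a nonempty closed subset of $[0,s]\times\cP_2(\R^d\times E)$, where $E$ is compact. Then $\sup(h-\eps\Psi_n)\downarrow\sup(h-\eps\Psi)$ for every $\eps>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose increasing $R_j\ge2^j$ with $\langle\chi_{R_j},\mu_0\rangle\le2^{-j}$, and put $\psi_n=1+|x|^2+\sum_{j\le n}\chi_{R_j}$. At most $|x|$ indices satisfy $R_j\le|x|$, so (1) follows from \eqref{chi}. For $n\ge j$ we have $\psi_n\ge j|x|^2$ on $\{|x|\ge2R_j\}$. This gives (2), and shows that $\sup_n\Psi_n(\mu^n)<\infty$ implies relative compactness of $(\mu^n)$.

In (3) we may assume that the limit is finite. Then $\frac1n$-maximizers of $h-\eps\Psi_n$ have a cluster point $z$. For every $j$, the value $(h-\eps\Psi_j)(z)$ is at least the limit. Let $j\to\infty$.
\end{proof}

\section{Smooth Approximations of the Value Function}

We use the following combination of \cite[Theorems 1.3 and 1.5]{LSZ}.

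\begin{theorem}[Lacker, Shkolnikov and Zhang]\label{LSZ}
Let $\bar b,\bar a,\sigma^0$ be bounded Borel functions on $[t,s]\times\R^n\times\cP(\R^n)$, with $\bar a$ symmetric and nonnegative. Let $\bar\bL$ be the operator \eqref{gen} with $(\bar b,\bar a,0)$ in place of $(b,\sigma\sigma^\top,f)$. Let $(P_r)$ be a weakly continuous curve in $\cP(\cP(\R^n))$ such that
\[
\int\varphi\,d(P_r-P_t)=\int_t^r\!\!\int\bar\bL\varphi(u,\nu)\,P_u(d\nu)\,du
\]
for all time-independent test functions with $F\in C^2_c$ and $\phi_i\in C_c^\infty$. Then on some basis there is a solution of
\[
dX_r=\bar b(r,X_r,\nu_r)dr+\bar a^{1/2}(r,X_r,\nu_r)d\bar W_r+\sigma^0(r,X_r,\nu_r)dW^0_r,\qquad\nu_r=\cL(X_r\,|\,\cG_s),
\]
such that $\nu_r$ has law $P_r$ for every $r$.
\end{theorem}

In \cite{LSZ}, $\bar W$ is independent of $\cG_s$, and $\cF^X_r$ is conditionally independent of $\cF^{\bar W}_s\vee\cG_s$ given $\cF^{\bar W}_r\vee\cG_r$. These properties give (ii) and (iii) for $\cF_r=\cF_r^X\vee\cF_r^{\bar W}\vee\cG_r$.

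For a function $U$ on $\cP_2^L$, let $\mathcal S_s(U)$ be the set of test functions $\varphi$ that are bounded below, satisfy $\bH\varphi\le0$ on $[0,s]\times\cP_2^L$, and have $\varphi(s,\cdot)\ge U$.

\begin{theorem}\label{dual}
Consider a convex problem satisfying Assumption (A). If $U$ is bounded and upper semicontinuous, then for all $t<s$ and $\nu_0\in\cP_2^L$,
\[
\cV_{t,s}U(\nu_0)=\inf_{\varphi\in\mathcal S_s(U)}\varphi(t,\nu_0).
\]
\end{theorem}
\begin{proof}
For $\varphi\in\mathcal S_s(U)$, \eqref{ito} shows that along every admissible process
\begin{equation}\label{superm}
\varphi(r,\nu_r)+\int_t^r\E[f_u\,|\,\cG_u]\,du\quad\text{is a local supermartingale bounded below.}
\end{equation}
This gives the inequality $\le$. For the converse, fix a real number $c>\cV_{t,s}U(\nu_0)$ and $\eps>0$. Take $\Psi_n,\Psi$ from Lemma \ref{gauge} for the marginal $\mu_0$.

\smallskip\noindent\textbf{Step 1. A linear program.} Let $E_0=\{(\vartheta,y)\in\R^{d_1}\times\R:|\vartheta|,|y|\le K\}$. Consider the pairs $(r,\pi)\in[0,s]\times\cP_2(\R^d\times L\times A\times E_0)$ such that
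\begin{equation}\label{graph}
(\vartheta,y)=(\theta,f)(r,x,\mu,\ell,a)\qquad\pi\text{-almost everywhere},
\end{equation}
where $\mu$ and $\nu$ denote the marginals of $\pi$. Let $\mathcal Z$ be the closure of this set of pairs. Define $\hat\bL\varphi$ on $\mathcal Z$ by \eqref{gen}, with $(\vartheta,y)$ in place of $(\theta,f)$. Let $\mathcal T$ be the vector space of test functions with $F\in C^2_b$ and $\phi_i\in C^\infty_c$. For $\varphi\in\mathcal T$, the function $\hat\bL\varphi$ is bounded and continuous.

Let $\mathcal M$ be the convex set of pairs $(\Lambda,\Pi)$, where $\Lambda$ is a nonnegative measure of mass $s-t$ on $\mathcal Z$, $\Pi$ is a probability measure on $\cP_2^L$, and $\Psi$ is integrable for both. Put
\[
I(\Lambda,\Pi;\varphi)=\varphi(t,\nu_0)+\int(\hat\bL\varphi-\eps\Psi)\,d\Lambda+\int\big(U-\varphi(s,\cdot)-\eps\Psi\big)\,d\Pi .
\]
For each $\varphi\in\mathcal T$, the set $\mathcal M_\varphi=\{I(\cdot\,;\varphi)\ge c\}$ is weakly compact, by Lemma \ref{gauge}(2) and upper semicontinuity.

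\smallskip\noindent\textbf{Step 2. The sets $\mathcal M_\varphi$ have no common point.} Suppose that $(\Lambda,\Pi)$ belongs to all of them. The function $I(\Lambda,\Pi;\cdot)$ is affine and bounded below on $\mathcal T$, hence constant. Therefore
\begin{gather}
\int\varphi(s,\cdot)\,d\Pi-\varphi(t,\nu_0)=\int\big(\hat\bL\varphi-\langle y,\pi\rangle\big)\,d\Lambda\qquad(\varphi\in\mathcal T),\label{FP}\\
\int\langle y,\pi\rangle\,d\Lambda+\int U\,d\Pi\ge c.\label{rew}
\end{gather}
Testing with functions of time shows that the time marginal of $\Lambda$ is Lebesgue measure on $[t,s]$. Write the image of $\Lambda$ under $(r,\pi)\mapsto(r,\nu)$ as $dr\,P_r(d\nu)$. Under the measure $\Lambda(dr,d\pi)\,\pi(dx,d\ell,da,d\vartheta,dy)$, let $(\bar b,\bar a,\bar f)(r,x,\ell,\nu)$ be the conditional mean of $(\beta+\sigma\vartheta,\sigma\sigma^\top,y)$ given $(r,x,\ell,\nu)$. The last term of \eqref{gen} depends on $\pi$ only through $\nu$. Hence \eqref{FP} is the equation of Theorem \ref{LSZ} in the sense of distributions in time, with boundary values $\delta_{\nu_0}$ and $\Pi$.

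Testing with $\langle\phi,\nu\rangle$ for cutoff functions $\phi$ shows that the mean measures $\int\nu\,P_r(d\nu)$ are tight, uniformly for $r$ outside a null set. The same is then true of the $P_r$, as measures on the space of probability measures with its weak topology. Moreover, for each time-independent $\varphi\in\mathcal T$, the map $r\mapsto\int\varphi\,dP_r$ agrees almost everywhere with a Lipschitz function. Using a countable separating family of such $\varphi$, we obtain a weakly continuous version of $(P_r)$ with $P_t=\delta_{\nu_0}$ and $P_s=\Pi$.

Apply Theorem \ref{LSZ} in the ambient space of $(x,\ell)$. The coefficients are zero in the label directions and are extended by zero outside their domain. We obtain $(X,\ell)$ whose conditional law $\nu_r$ has distribution $P_r$.

We claim that \eqref{graph} holds for $\Lambda$-almost every $(r,\pi)$. Let $(r_n,\pi_n)\to(r,\pi)$ satisfy \eqref{graph}. Each point in the support of $\pi$ is a limit of points at which the identity \eqref{graph} for $(r_n,\pi_n)$ holds. Thus the identity holds at each point of the support for which $(r,x,\mu,\ell,a)$ is a continuity point of $(\theta,f)$. Under (A1) this proves the claim. Under (A2) we have $\bar a\ge K^{-1}I_d$, so Lemma \ref{ac} shows that $\mu$ is absolutely continuous for $\Lambda$-almost every $(r,\pi)$. The claim again follows.

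By convexity, $(\bar b,\bar a,\bar f)$ belongs almost everywhere to the compact set $(b,\sigma\sigma^\top,f)(r,x,\mu,\ell,A)$. Filippov's selection theorem gives a Borel feedback that realizes it. Let $\alpha_r$ be this feedback evaluated at $(r,X_r,\ell,\nu_r)$. Put $O_r=(\bar a^{1/2})^+\sigma(r,X_r,\mu_r,\ell,\alpha_r)$, where $+$ denotes the pseudoinverse. With an additional independent Brownian motion $W'$, define
\[
dW_r=O_r^\top d\bar W_r+(I_{d_1}-O_r^\top O_r)\,dW'_r,
\]
where only the $d$ state components of $\bar W$ are used. By L\'evy's theorem $W$ satisfies (ii), and $\sigma\,dW=\bar a^{1/2}d\bar W$. We have built an admissible process starting from $\nu_0$ whose reward is the left-hand side of \eqref{rew}. This contradicts the choice of $c$.

\smallskip\noindent\textbf{Step 3. Separation.} By compactness, $\mathcal M_{\varphi_1}\cap\dots\cap\mathcal M_{\varphi_m}=\emptyset$ for some $\varphi_j\in\mathcal T$. The convex set $\{(I(\Lambda,\Pi;\varphi_j))_{j\le m}:(\Lambda,\Pi)\in\mathcal M\}$ is then disjoint from $(c,\infty)^m$. A separating hyperplane gives a convex combination $\varphi$ of the $\varphi_j$ with $\sup_{\mathcal M}I(\cdot\,;\varphi)\le c$. Taking point masses for $\Lambda$ and $\Pi$ and using Lemma \ref{gauge}(3), we find $n$ such that
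\[
\varphi(t,\nu_0)+(s-t)m_1+m_2\le c+\eps,
\]
where $m_1=\sup_{\mathcal Z}(\hat\bL\varphi-\eps\Psi_n)$ and $m_2=\sup(U-\varphi(s,\cdot)-\eps\Psi_n)$. By Lemma \ref{gauge}(1), there is $C_1$, independent of $n$ and $\eps$, for which
\[
\varphi(r,\nu)+(s-r)m_1+m_2+\eps e^{C_1(s-r)}\Psi_n(\mu)
\]
belongs to $\mathcal S_s(U)$. Its value at $(t,\nu_0)$ is at most $c+\eps+\eps e^{C_1T}\Psi(\mu_0)$. Let $\eps\downarrow0$ and then $c\downarrow\cV_{t,s}U(\nu_0)$.
\end{proof}

\begin{corollary}[Dynamic Programming Principle]\label{dpp}
Consider a convex problem satisfying Assumption (A), and let $U$ be bounded.
\begin{enumerate}[(1).]
\item If $U$ is upper or lower semicontinuous, then every admissible process on $[t,s]$, with $\nu_t$ possibly random, satisfies
\[
\E\Big[\int_t^sf_r\,dr+U(\nu_s)\,\Big|\,\cG_t\Big]\le\cV_{t,s}U(\nu_t)\quad\text{almost surely.}
\]
\item If $U$ is upper semicontinuous, then $\cV_{t,s}U=\cV_{t,t'}\cV_{t',s}U$ for $t<t'<s$.
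\end{enumerate}
\end{corollary}
\begin{proof}
Let $U$ be upper semicontinuous. Since $\cP^L_2$ is separable, the infimum in Theorem \ref{dual} can be taken over a countable family that does not depend on $\nu_0$. Thus (1) follows from \eqref{superm}. If $U$ is lower semicontinuous, apply this to bounded continuous functions increasing to $U$.

In (2), the inequality $\le$ follows from (1) on $[t',s]$. For $\varphi\in\mathcal S_s(U)$, \eqref{superm} gives $\varphi(t,\cdot)\ge\cV_{t,t'}\cV_{t',s}U$, because $\varphi(t',\cdot)\ge\cV_{t',s}U$. Take the infimum over $\varphi$.
\end{proof}

\section{Viscosity Solution Theory}

\begin{definition}\label{def}
Consider a labelled problem and bounded functions on $[0,T]\times\cP_2^L$. An upper semicontinuous $u$ satisfies the \emph{subsolution inequality} if $(\bH\varphi)^*(t,\nu)\ge0$ whenever $\varphi$ is a test function and $u-\varphi$ has a global maximum at $(t,\nu)$ with $t<T$. A lower semicontinuous $v$ satisfies the \emph{supersolution inequality} if $(\bH\varphi)_*(t,\nu)\le0$ whenever $v-\varphi$ has a global minimum at $(t,\nu)$ with $t<T$.

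For equation \eqref{HJB} we use the following terms.
\begin{enumerate}[(1).]
\item A \emph{subsolution} satisfies the subsolution inequality and $u(T,\cdot)\le G$.
\item A \emph{supersolution} satisfies the supersolution inequality and $v(T,\cdot)\ge G$.
\item Under (A1), $v$ is a \emph{strong supersolution} if $v(T,\cdot)\ge G$ and $(t,\nu)\mapsto v(t,\mu)$ satisfies the supersolution inequality of the frozen problem with labels in $A$.
\end{enumerate}
A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{definition}

\begin{remark}\label{loc}
Suppose that $\varphi\ge u$ on $[0,s]\times\cP_2^L$, with equality at $(t,\nu)$ and $t<s$. Let $\zeta\in[0,1]$ be a smooth function of time and the second moment that equals $1$ near $(t,M_2(\mu))$ and vanishes from time $s$ on and for large moments. Then $\zeta\varphi+(1-\zeta)\sup u$ is truncated, lies above $u$ on $[0,T]\times\cP^L_2$, and agrees with $\varphi$ near $(t,\nu)$. The same applies from below. Hence truncated test functions suffice, and extrema over $[0,s]\times\cP_2^L$ may be used.

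Under (A1), $\bH\varphi$ is continuous and the envelopes can be dropped. Truncated test functions belong to the class $PC^{1,2}_1$ of \cite{CTQ}. When $\sigma^0=\sigma^0(t)$, the terms of \eqref{gen} containing $\sigma^0$ add up to the term $\frac12\operatorname{tr}[\sigma^0\sigma^{0;\top}\mathcal H\varphi]$ used there. Thus bounded subsolutions and supersolutions in the sense of \cite[Definition 6.1]{CTQ} are subsolutions and strong supersolutions in our sense.
\end{remark}

\begin{prop}\label{opt}
Consider a convex labelled problem satisfying Assumption (A).
\begin{enumerate}[(1).]
\item A bounded upper semicontinuous $u$ satisfies the subsolution inequality if and only if $u(t,\cdot)\le\cV_{t,s}u(s,\cdot)$ for all $t<s$.
\item If $v$ is bounded and Borel, and $v(t,\cdot)\ge\cV_{t,s}v(s,\cdot)$ for all $t<s$, then $v_*$ satisfies the supersolution inequality.
\end{enumerate}
\end{prop}
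\begin{proof}
(1) Let $u$ satisfy the subsolution inequality, and take $\varphi\in\mathcal S_s(u(s,\cdot))$ and $\delta>0$. Put
\[
\tilde\varphi=\varphi+\delta e^{C_2(s-r)}\big(1+M_2(\mu)\big)+\delta\langle\chi_\infty,\mu\rangle .
\]
By \eqref{chi}, we can fix $C_2$, independently of $\delta$ and of the numbers $R_j$, so that $\bH\tilde\varphi\le-\delta$ on $[0,s]\times\cP_2^L$. By Lemma \ref{var}, we can choose the $R_j$ so that $u-\tilde\varphi$ attains its maximum on this set. The subsolution inequality forces the maximum to occur at time $s$, where $u\le\tilde\varphi$. Hence $u\le\varphi+C\delta(1+M_2)$. Let $\delta\downarrow0$ and apply Theorem \ref{dual}.

Conversely, let a truncated $\varphi$ touch $u$ from above at $(t,\nu)$. By \eqref{ito},
\[
0\le\cV_{t,t+\tau}\varphi(t+\tau,\cdot)(\nu)-\varphi(t,\nu)\le\sup\E\int_t^{t+\tau}(\bH\varphi)^*(r,\nu_r)\,dr .
\]
Divide by $\tau$, let $\tau\downarrow0$, and use \eqref{short}.

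(2) Let a truncated $\psi$ touch $v_*$ from below at $(t,\nu)$, with $t<T$, and suppose that $(\bH\psi)_*(t,\nu)>0$. Choose a bounded continuous $h\le\bH\psi$ with $h(t,\nu)>0$. By Lemma \ref{contact}, $\psi$ satisfies the subsolution inequality for the running reward $f-h$. Choose $(t_n,\nu^n)\to(t,\nu)$ with $v(t_n,\nu^n)\to v_*(t,\nu)$. By \eqref{short}, there is $\tau>0$ such that, for large $n$, every admissible process starting from $\nu^n$ at time $t_n$ satisfies $\E\int_{t_n}^{t_n+\tau}h(r,\nu_r)\,dr\ge\tau h(t,\nu)/2$. Part (1), the inequality $\psi\le v$ and the hypothesis on $v$ now give
\[
\psi(t_n,\nu^n)\le\cV_{t_n,t_n+\tau}v(t_n+\tau,\cdot)(\nu^n)-\tfrac\tau2h(t,\nu)\le v(t_n,\nu^n)-\tfrac\tau2h(t,\nu).
\]
This is impossible for large $n$.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{exist}
Suppose that Assumption (A) holds. Then $V$ is a subsolution and $V_*$ is a supersolution of \eqref{HJB}. Under (A1), $V_*$ is also a strong supersolution.
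\end{theorem}
\begin{proof}
The function $(t,\mu)\mapsto Kt$ satisfies the subsolution inequality by Lemma \ref{contact}. Proposition \ref{opt}(1) therefore shows that the relaxed problem has admissible processes from every starting point, so $V$ is bounded. It is upper semicontinuous for $t<T$ by Theorem \ref{dual}, and continuous at the points with $t=T$ by \eqref{short}. The first assertion now follows from Corollary \ref{dpp}(2) and Proposition \ref{opt}.

A process of the frozen problem with labels in $A$ is admissible for the relaxed problem, after adding unused Brownian components. Hence $(t,\nu)\mapsto V(t,\mu)$ satisfies the hypothesis of Proposition \ref{opt}(2) for the frozen problem. Its lower semicontinuous envelope is $V_*(t,\mu)$. Indeed, by the gluing lemma, any sequence $\mu^n\to\mu$ is the sequence of marginals of some $\nu^n\to\nu$.
\end{proof}

\subsection{Comparison Theorem and Uniqueness}

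\begin{theorem}\label{comp}
Suppose that Assumption (A) holds, and let $u$ be a subsolution of \eqref{HJB}. Assume one of the following.
\begin{enumerate}[(1).]
\item (A2) and (B2) hold, and $v$ is a supersolution.
\item (A1) and Assumption (B) hold, and $v$ is a strong supersolution.
\end{enumerate}
Then $u\le V\le v$ on $[0,T]\times\cP_2$, and $V$ is continuous. In case (1), $V$ is the unique viscosity solution. In case (2), it is the unique function that is both a subsolution and a strong supersolution.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lin}
Consider a labelled problem satisfying (A) and (B) whose control set is a point. If $v$ satisfies the supersolution inequality, then $v(t,\cdot)\ge\cV_{t,s}v(s,\cdot)$ for all $t<s$.
\end{lemma}
\begin{proof}
There is no supremum in $\bH$, so $-v$ satisfies the subsolution inequality for the reward $-f$. By Proposition \ref{opt}(1), $v(t,\nu)\ge\inf\E[\int_t^sf_r\,dr+v(s,\nu_s)]$, where the infimum is over the admissible processes starting from $\nu$. By Proposition \ref{state}(2), this infimum equals the supremum.
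\end{proof}

The second lemma concerns weakly continuous distributional solutions $(m_r)_{r\in[t,s]}\subset\cP(\R^d)$ of
\begin{equation}\label{FPK}
\partial_rm=\tfrac12\nabla^2:(\mathsf a\,m)-\operatorname{div}(\mathsf b\,m),
\end{equation}
where $\mathsf a(r,y)$ and $\mathsf b(r,y)$ are bounded and Borel, and $\mathsf a$ is symmetric and uniformly elliptic. We use three known facts.
\begin{enumerate}
\item[(F1)] The curve $m$ is the flow of marginals of a solution of the martingale problem for $(\mathsf a,\mathsf b)$; see \cite{Fi} and \cite[Theorem 2.5]{Tr}. In particular it obeys Krylov's estimate $\int\langle|h(r,\cdot)|,m_r\rangle dr\le C\|h\|_{L^{d+1}}$.
\item[(F2)] If $\mathsf a$ is Lipschitz in $y$, uniformly in $r$, then $m$ has a continuous and strictly positive density on $(t,s)\times\R^d$; see \cite{BKR,BRS}.
\item[(F3)] If $\mathsf a$ is continuous on $[t',r]\times\R^d$, the martingale problem for $(\mathsf a,0)$ is well posed on $[t',r]$ \cite[Theorem 7.2.1]{SV}. For $h\in C_b$, the function $y\mapsto\E_{t',y}h(Y_r)$ has a H\"older modulus that depends only on $d$, $\|h\|_\infty$, the ellipticity constants and a lower bound for $r-t'$ \cite{KS}.
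\end{enumerate}

\begin{lemma}\label{pinsker}
Let $\mathsf a$ be continuous on $(t,s)\times\R^d$. If $m,m'$ solve \eqref{FPK} with coefficients $(\mathsf a,\mathsf b)$ and $(\mathsf a,\mathsf b')$, and $m_t=m'_t$, then
\[
\|m_r-m'_r\|_{\TV}^2\le C\int_t^r\sup_y|\mathsf b-\mathsf b'|^2(u,y)\,du .
\]
\end{lemma}
\begin{proof}
We first show that the martingale problem for $(\mathsf a,0)$ with initial law $m_t$ has at most one solution. Let $t<t'<r<s$ and $h\in C_b$, and put $w(t',y)=\E_{t',y}h(Y_r)$. By (F3), any solution satisfies
\[
\E h(Y_r)=\E w(t',Y_{t'})=\langle w(t',\cdot),m_t\rangle+o(1)\qquad\text{as }t'\downarrow t.
\]
So its marginals are determined. By (F3) again, so is its law on each compact subinterval of $(t,s)$, and hence its law on $[t,s]$.

Let $Q,Q'$ be the martingale solutions given by (F1). Removing their drifts by Girsanov's theorem gives the same law. Therefore the relative entropy of $Q'$ with respect to $Q$ up to time $r$ is $\frac12\E^{Q'}\int_t^r|\mathsf a^{-1/2}(\mathsf b-\mathsf b')|^2(u,Y_u)\,du$. Apply Pinsker's inequality.
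\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
\textbf{Part 1. Proof of $u\le V$.} The relaxed problem has the same operator $\bH$ as the original one. Proposition \ref{opt}(1) gives $u(t,\cdot)\le\cV_{t,T}u(T,\cdot)\le V(t,\cdot)$.

\medskip\noindent\textbf{Part 2. Proof of $V\le v$.} Let $\cV^L$ refer to the frozen problem with labels in $L\subset\Gamma$. It suffices to prove that
\begin{equation}\label{S}
\cV^L_{t,s}v(s,\cdot)(\nu)\le v(t,\mu)\qquad\text{for all finite }L\subset\Gamma,\ t<s,\ \nu\in\cP_2^L .
\end{equation}
Indeed, consider a process of the relaxed problem with a step control, starting from $\mu$ at time $t$. On each interval of the partition it is a process of a frozen problem, with the current control as label. Corollary \ref{dpp}(1) and \eqref{S} give
\[
\E\Big[\int_{r_j}^{r_{j+1}}f_r\,dr+v(r_{j+1},\mu_{r_{j+1}})\Big]\le\E\,v(r_j,\mu_{r_j}).
\]
Summing over $j$, the reward of the process is at most $v(t,\mu)$. Proposition \ref{state}(3) then gives $V\le v$.

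\medskip\noindent\textbf{Step 2A. Proof of \eqref{S} in case (2).} By Lemma \ref{lin}, $v(t,\cdot)\ge\cV_{t,s}v(s,\cdot)$ for the frozen problem with labels in $A$. This remains true for labels $(\gamma,a)\in\Gamma\times A$ if the coefficients depend only on $a$. By Proposition \ref{opt}(2), $v$ satisfies the supersolution inequality of this enlarged problem.

Let a test function $\varphi$ on $[0,T]\times\cP_2^\Gamma$ touch $v$ from below at $(t,\nu)$. Regarded as a test function of the enlarged problem, it touches $v$ at $(t,\tilde\nu)$, where
\[
\tilde\nu(dx,d\gamma,da)=\nu(dx,d\gamma)\sum_jp_j\delta_{a_j}(da),\qquad\gamma=(p,a_1,\dots,a_N).
\]
Hence $\bL\varphi(t,\tilde\nu)\le0$. By \eqref{mix}, the left-hand side equals $\bL\varphi(t,\nu)$ for the frozen problem with labels in $\Gamma$. So $v$ satisfies the supersolution inequality of that problem, and Lemma \ref{lin} gives \eqref{S}.

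\medskip\noindent\textbf{Step 2B. Case (1): a continuous feedback.} Fix a process of the frozen problem on $[t,s]$ that starts from $\nu$, with labels $\gamma_1,\dots,\gamma_k$ of positive probability. Put
\[
z_r=\int_t^r\sigma^0(u)\,dW_u^0,\qquad m^i_r=\Prob(X_r-z_r\in\cdot\,,\ \ell=\gamma_i\,|\,\cG_s),\qquad m=\sum_im^i .
\]
Apply It\^o's formula and condition on $\cG_s$. Almost surely, $m^i$ solves \eqref{FPK} with coefficients $(\sigma\sigma^\top,b)(r,y+z_r,\mu_r,\gamma_i)$. Its mass is a positive constant, so by (F2) it has a continuous positive density $\rho^i$. Define
\[
\kappa^i_r(x)=\frac{\rho^i(r,x-z_r)}{\sum_j\rho^j(r,x-z_r)},\qquad t<r<s .
\]
Then $\kappa$ is a $\mathbb G$-adapted process with continuous paths in $C(\R^d;\mathsf S_k)$, for a metric of locally uniform convergence. Summing the equations, we see that $m$ solves \eqref{FPK} with
\begin{equation}\label{nl}
(\mathsf a,\mathsf b)(r,y)=\sum_i\kappa^i_r(y+z_r)\,(\sigma\sigma^\top,b)(r,y+z_r,\mu_r,\gamma_i),\qquad\mu_r=(\cdot+z_r)_\sharp m_r .
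\end{equation}
Fix the paths $\kappa$ and $z$, and regard \eqref{FPK} with \eqref{nl} as a nonlinear equation for $m$. By (B2), $\mathsf a$ does not depend on $m$. Lemma \ref{pinsker}, (B2) and Osgood's lemma show that $m$ is the only solution in $C([t,s];\cP_2)$ with initial value $\mu$.

\medskip\noindent\textbf{Step 2C. Case (1): approximation of the feedback.} Choose a dense sequence in $C(\R^d;\mathsf S_k)$ consisting of Lipschitz maps whose components are bounded away from zero. Let $\mathcal K_n$ be the set of its first $n$ terms. For each $q$ in the sequence, apply \eqref{mix} with weights $q^i(x)$ and controls $\gamma_i$. The result is an uncontrolled problem satisfying (A), (A2) and (B2), since $\sqrt{q^i}$ is Lipschitz. Its operator is pointwise at most $\bH$, so $v$ satisfies its supersolution inequality. By Lemma \ref{lin}, $v(r,\cdot)\ge\cV_{r,r'}v(r',\cdot)$ for each of these problems and all $r<r'$.

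Divide $[t,s]$ into $n$ equal intervals $[r_j,r_{j+1})$. On the first interval let $\kappa^n$ be a fixed element of $\mathcal K_n$. On each of the others let it be the first element of $\mathcal K_n$ nearest to $\kappa_{r_j}$. Then $\kappa^n$ is a $\mathbb G$-adapted step control for the problem with control set $\mathcal K_n$. Almost surely, $\kappa^n\to\kappa$ locally uniformly on $(t,s)\times\R^d$.

Add independent Brownian components to the basis and apply Proposition \ref{state}(1). We obtain a process with control $\kappa^n$, starting from $\mu$, under a probability that agrees with $\Prob$ on $\cG_s$. Let $\mu^n$ be its flow of conditional laws. On $[r_j,r_{j+1}]$ it is a process of the frozen problem with labels in $\mathcal K_n$. Its label is $\cG_{r_j}$-measurable, so its labelled law at time $r_j$ has the form $\mu^n_{r_j}\otimes\delta_q$. Corollary \ref{dpp}(1) and the inequality just obtained for each $q$ yield
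\begin{equation}\label{approx}
v(t,\mu)\ge\E\Big[\int_t^s\sum_i\big\langle\kappa^{n,i}_rf(r,\cdot,\mu^n_r,\gamma_i),\mu^n_r\big\rangle\,dr+v(s,\mu^n_s)\Big].
\end{equation}

\medskip\noindent\textbf{Step 2D. Case (1): passage to the limit.} Fix $\omega$ outside a null set. The curves $m^n_r=(\cdot-z_r)_\sharp\mu^n_r$ solve \eqref{FPK}, \eqref{nl} with $\kappa^n$ in place of $\kappa$. By (F1), they are the marginals of It\^o processes with initial law $\mu$ and uniformly bounded coefficients. These satisfy $\E|Y_r-Y_{r'}|^4\le C|r-r'|^2$, so $(m^n)$ is relatively compact in $C([t,s];\cP_2)$.

Let $m'$ be the limit of a subsequence, and put $\mu'_r=(\cdot+z_r)_\sharp m'_r$. Krylov's estimate holds uniformly in $n$, so $\mu'_r$ is absolutely continuous for almost every $r$. By (A2), for almost every $r$ and $\mu'_r$-almost every $x$, the convergence $x_n\to x$ implies, along the subsequence,
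\[
\kappa^{n,i}_r(x_n)\,(\sigma\sigma^\top,b,f)(r,x_n,\mu^n_r,\gamma_i)\longrightarrow\kappa^i_r(x)\,(\sigma\sigma^\top,b,f)(r,x,\mu'_r,\gamma_i).
\]
By Skorokhod's representation and bounded convergence, we may pass to the limit in the equation and in the running reward. Thus $m'$ solves \eqref{FPK}, \eqref{nl}, and Step 2B gives $m'=m$.

Consequently $\mu^n_s\to\mu_s$ almost surely. Since $\kappa^i_r(\cdot+z_r)\,m_r=m^i_r$, the time integral in \eqref{approx} converges almost surely to $\E[\int_t^sf_r\,dr\,|\,\cG_s]$ for the frozen process. Fatou's lemma and the lower semicontinuity of $v$ give \eqref{S}.

\medskip\noindent\textbf{Part 3. Conclusion.} By Theorem \ref{exist} we may take $v=V_*$. Thus $V=V_*$, so $V$ is continuous and is a solution in the stated sense. Uniqueness follows from $u\le V\le v$.
\end{proof}

\subsection{Sharpness of the Assumptions}

\begin{theorem}\label{sharp}
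Let $T>0$, and let $\varrho$ be a concave modulus with $\int_0^1dr/\varrho(r)<\infty$. Take $d=1$, $\sigma=1$, $\beta=\sigma^0=f=0$, and let $A$ be a point. There are bounded continuous functions $\theta(t,x,\mu)$ and $g(x)$ with
\begin{equation}\label{mod}
|\theta(t,x,\mu)-\theta(t,x,\mu')|^2\le\varrho\big(\|\mu-\mu'\|^2_{\TV}\big)
\end{equation}
for which comparison between semicontinuous sub- and supersolutions of \eqref{HJB} fails, and \eqref{HJB} has no bounded continuous viscosity solution.
\end{theorem}
\begin{proof}
It is enough to obtain \eqref{mod} up to an absolute constant, because $\varrho$ can be divided by that constant beforehand.

Put $\omega(r)=\varrho(r^2)^{1/2}$. Then $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing. Let
\[
\eps_n=2^{-n},\qquad k_n=\lceil\omega(\eps_n)/\eps_n\rceil,\qquad t_n=\sum_{j\ge n}k_j^{-2}.
\]
The series converges, since $k_j^{-2}\le4^{-j}/\varrho(4^{-j})\le\frac43\int_{4^{-j-1}}^{4^{-j}}dr/\varrho(r)$. Also $k_n\le k_{n+1}\le2k_n$. Fix $n_0\ge1$ such that $t_{n_0}<T$ and $\eps_nk_n\le2\omega(\eps_n)$ for $n\ge n_0$.

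Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $n\ge n_0$ and $t\in[t_{n+1},t_n]$, define
\[
q(t,x)=(1-\zeta_n(t))\,\eps_{n+1}\cos(k_{n+1}x)+\zeta_n(t)\,\eps_n\cos(k_nx),\qquad\zeta_n(t)=\zeta\big(k_n^2(t-t_{n+1})\big).
\]
Put $q(0,\cdot)=0$, and $q(t,\cdot)=q(t_{n_0},\cdot)$ for $t\ge t_{n_0}$. Then $|q|\le\frac12$. The $2\pi$-periodic drift
\[
\vartheta(t,x)=\frac{\frac12\partial_xq(t,x)-\int_0^x\partial_tq(t,y)\,dy}{1+q(t,x)}
\]
satisfies $\partial_t(1+q)=\frac12\partial^2_x(1+q)-\partial_x(\vartheta(1+q))$. Let $\mathfrak u$ be the uniform law on $[0,2\pi]$. On $[t_{n+1},t_n]$, and also on $[t_{n_0},T]$ with $n=n_0$,
\[
|\vartheta|\le C\eps_nk_n\le C\omega(\eps_n),\qquad|q|\le\eps_n,\qquad\langle q(t,\cdot)^2,\mathfrak u\rangle\ge\eps_n^2/16 .
\]
Set $g=q(T,\cdot)$ and $\theta(0,\cdot,\cdot)=0$, and for $t>0$ set
\[
\theta(t,x,\mu)=\vartheta(t,x)\,\min\bigg\{1,\ \frac{\langle q(t,\cdot),\mu\rangle^+}{\langle q(t,\cdot)^2,\mathfrak u\rangle}\bigg\}.
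\]
This function is bounded and continuous, also at $t=0$ because $\omega(\eps_n)\to0$. With $\delta=\|\mu-\mu'\|_{\TV}$,
\[
|\theta(t,x,\mu)-\theta(t,x,\mu')|\le C\omega(\eps_n)\min\{1,\delta/\eps_n\}\le C\omega(\delta).
\]

There are two admissible processes starting from $\mathfrak u$ at time $0$. The first is $X^0=\xi+W$. It is uniform modulo $2\pi$, so $\theta$ vanishes along its flow $\mu^0$. The second is the weak solution of $dX^1=\vartheta(t,X^1)dt+dW$. By uniqueness for the linear Fokker--Planck equation on the circle with bounded drift, its law modulo $2\pi$ is $(1+q(t,\cdot))\mathfrak u$. Hence $\theta=\vartheta$ along its flow $\mu^1$. The terminal rewards are $G(\mu^0_T)=0$ and $G(\mu^1_T)=\eps_{n_0}^2/2$.

On $[t,T]$ with $t>0$, the function $\theta$ is Lipschitz in total variation, so Proposition \ref{state}(2) applies there. Thus $V(t,\mu^i_t)=G(\mu_T^i)$ for $t>0$ and $i=0,1$. Both $\mu^0_t$ and $\mu^1_t$ tend to $\mathfrak u$ as $t\downarrow0$. Therefore $V_*(0,\mathfrak u)\le0<V(0,\mathfrak u)$, and comparison fails by Theorem \ref{exist}.

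If $w$ were a bounded continuous solution, Proposition \ref{opt}(1), applied to $w$ and $-w$, would give $w(t,\mu^i_t)=G(\mu^i_T)$ for $t>0$. This contradicts continuity at $(0,\mathfrak u)$.
\end{proof}

\begin{remark}
In case (2) of Theorem \ref{comp}, the word ``strong'' cannot be omitted for semicontinuous $v$. Take $d=1$, $A=[-1,1]$, $b=a$, $\sigma=\sigma^0=f=0$ and $g=\min\{1,\operatorname{Var}(\mu)\}$. Let $v=0$ on Dirac masses and $v=1$ elsewhere. Then $v$ is lower semicontinuous and $v\ge G$. For $e\in C_c^\infty$, $v$ is constant along $(\mathrm{id}+\eps e)_\sharp\mu$ when $|\eps|$ is small. At a contact point from below we therefore have $\partial_\mu\varphi=0$ $\mu$-almost everywhere, and also $\partial_t\varphi\le0$. So $v$ is a supersolution. However, sending half of the mass in each direction gives $V(0,\delta_0)\ge\min\{1,T^2\}>v(0,\delta_0)$.
\end{remark}

\begin{remark}
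With Definition \ref{def}, the almost everywhere continuity in (A2) cannot be replaced by measurability. Take $\sigma=I_d$, $b=0$, $\sigma^0=0$, $g=0$ and $f=\mathbf 1_E(x)$, where the Borel set $E$ and its complement are both dense. The envelopes of $\mu\mapsto\mu(E)$ are $1$ and $0$. By Lemma \ref{contact}, both $0$ and $T-t$ are viscosity solutions.
\end{remark}

\end{document}
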